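# CONDITION-MEASURE BOUNDS ON THE SMOOTHED COMPLEXITY OF MULTIPARAMETRIC SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semidefinite program all of whose data $d=(A,b,C)$ depend affinely on $k$ parameters ranging over a cube. Assume that the data have norm at most one and are primal and dual feasible, with distance to ill-posedness at least $1/\mathcal C$ throughout the cube. Add to $(b,C)$ one random vector, uniform in a ball of radius $\sigma\le 1/(4\mathcal C)$. We prove that, with probability at least $1-\eta$, the graph of the optimal solution mapping is exactly a union of solution sets of analytic complementarity systems in only $O(k)$ variables. For fixed $k$, the number of systems is polynomial in the dimensions, $\mathcal C$, $1/\sigma$, and $1/\eta$. Two consequences hold with the same probability. First, the graph has polynomially many connected pieces of constant rank. Second, the generally nonconvex optimal value function can be globally optimized to accuracy $\epsilon$ with a number of real operations that is polynomial in these quantities and in $\log(1/\epsilon)$. Without the random perturbation, the latter problem is NP-hard even for $k=1$ and polynomially bounded $\mathcal C$.

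**Key words.** semidefinite programming, multiparametric programming, central trajectory, condition numbers, smoothed analysis, bilinear matrix inequalities

**AMS subject classifications.** 90C22, 90C31, 90C26, 68Q25

## 1. Introduction.

We study how the optimal solutions of the semidefinite program $P(d):\min\{C\bullet X: AX=b,\ X\succeq0\}$ and of its dual change when the whole data instance $d=(A,b,C)$ varies with a parameter $u\in[-1,1]^k$. Such families underlie many nonconvex problems. A bilinear matrix inequality becomes a semidefinite program when its complicating variables are fixed. So does the lower level of a bilevel semidefinite program when the leader's variables are fixed.

Nunez and Freund [18] bounded the response of the central trajectory to changes in all of the data by polynomials in Renegar's condition number $\mathcal C(d)$. Their bound on changes in solutions grows like $\mu^{-2}$ as the trajectory parameter $\mu$ tends to zero. At $\mu=0$ the optimal value remains Lipschitz, so that it can be approximated on a grid of $(\mathrm{poly}(\mathcal C)/\epsilon)^k$ points. The solutions, however, can jump and change rank. We ask whether the condition number still yields a description of polynomial size of the exact solutions.

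For fixed $k$ it does, with high probability, after one small random shift of $(b,C)$. The operator $A$ is not perturbed. Theorem 3.1 covers the graph of the solution mapping by polynomially many patches. On each patch the optimality conditions reduce exactly to a system in $O(k)$ variables, whatever the order of the matrices and the number of constraints. The statement covers all parameter values at once, including those at which uniqueness or strict complementarity fails. In general, noise cannot remove such values from a family.

Theorem 3.2 deduces a polynomial bound on the number of connected pieces of constant rank. Theorem 3.3 and Corollary 3.1 deduce global optimization algorithms whose cost is polynomial in $\log(1/\epsilon)$. Theorem 3.4 shows that the corresponding worst-case problem is NP-hard, even for well-conditioned families.

The proof works on the central trajectory. A volume comparison shows that a central solution is very unlikely to be nearly degenerate in many directions. A central solution with few such directions confines the optimal solutions of all nearby instances to a thin neighborhood of a low-dimensional affine space. This permits a union bound over the whole graph, although the graph lies in a space of large dimension and depends on the noise.

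**Literature review.** The perturbation theory that we use is due to Renegar [21] and to Nunez and Freund [18]. Parametric semidefinite programming was studied by Goldfarb and Scheinberg [11]. For one parameter, Hauenstein et al. [13] proved that there are finitely many transition points, and Bellon et al. [6] classified the local behavior of solutions. For several parameters, see [24] on optimal partitions and [7] on approximate solutions. Already in linear programming (LP), one parameter can produce exponentially many pieces [17].

Smoothed analysis was introduced by Spielman and Teng [22], whose shadow bound concerns a linear program with one parameter in the objective. Random right-hand sides were used by Kelner and Spielman [15] and by Bach et al. [3]. Our bounds are polynomial in the reciprocal of the failure probability, as in the definition of Beier and Vöcking [5]. Nondegeneracy and strict complementarity of a single semidefinite program are generic [2], and probabilistic analyses of single programs include [8, 27].

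Bilinear matrix inequalities are usually solved globally by branch and bound [10]. Quadratic programming with one negative eigenvalue is NP-hard [19]. With a fixed number of negative eigenvalues, it can be approximated at a cost polynomial in $1/\epsilon$ [23]. The closest predecessor of our algorithmic result is that of Kelner and Nikolova [14], who gave a smoothed polynomial bound for low-rank quasi-concave minimization over polytopes with small integer vertices. Here the feasible region may be curved and may move with the parameters, and no concavity is assumed.

Several of our tools are classical. We use the expansion of volume by monotone maps [1, 16], the Lyapunov–Schmidt reduction, the local reduction of the semidefinite cone to a smaller one [9], and Yomdin's method of controlling the fibers of smooth maps by polynomial approximation [25, 26].

## 2. Notation, definitions, and preliminaries.

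**2.1. Matrices and data.** Let $\mathcal S$ be the space of symmetric matrices of order $n$ with a prescribed block-diagonal structure. A single block gives the standard semidefinite program, and blocks of order one give LP. We use the trace inner product $\bullet$, Euclidean (Frobenius) norms for vectors and matrices, and the induced norms for operators. Set

$$\mathcal E:=\Re^m\times\mathcal S,\qquad p:=\dim\mathcal E,$$

and fix orthonormal coordinates on $\mathcal E$. A data instance $d=(A,b,C)$ has norm $\|d\|:=\max\{\|A\|,\|b\|,\|C\|\}$. The dual of $P(d)$ is

$$D(d):\ \max\{b^Ty: A^Ty+S=C,\ S\succeq0\}.$$

For a triple $\zeta=(X,y,S)$ define two vectors in $\mathcal E$:

$$\Phi(\zeta):=(AX,\ A^Ty+S),\qquad F(\zeta):=(y,-X).$$

Any two triples satisfy

$$\langle\Phi(\zeta)-\Phi(\zeta'),\,F(\zeta)-F(\zeta')\rangle=-(X-X')\bullet(S-S').\tag{1}$$

If $f_1$ is increasing and $f_2$ is decreasing, then for all $Z,Z'\in\mathcal S$,

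$$(f_1(Z)-f_1(Z'))\bullet(f_2(Z)-f_2(Z'))\le0.\tag{2}$$

Indeed, in terms of eigenpairs $(z_i,a_i)$ and $(z_j',a_j')$, the left side is $\sum_{i,j}(a_i^Ta_j')^2(f_1(z_i)-f_1(z_j'))(f_2(z_i)-f_2(z_j'))$.

**2.2. Distance to ill-posedness.** Let $\mathcal F$ be the set of instances for which $P(d)$ and $D(d)$ are feasible. Let $\rho(d)$ be the distance from $d$ to $\partial\mathcal F$, and let $\mathcal C(d):=\|d\|/\rho(d)$. If $d\in\mathrm{Int}(\mathcal F)$, then $A$ is onto and both programs are strictly feasible. The system

$$\Phi(\zeta)=(b,C),\qquad XS=\mu I,\qquad X,S\succeq0\tag{3}$$

then has a unique solution for each $\mu>0$, the *central solution*. For $\mu=0$ its solutions are the optimal triples. We write $z(d)$ for the optimal value.

The next bound is from [18, Theorem 3.1] and [21]. We recall the argument in order to cover blocks and $\mu=0$.

PROPOSITION 2.1. *If $d\in\mathrm{Int}(\mathcal F)$ and $\mu\ge0$, every solution of (3) satisfies $\|X\|,\|y\|\le\mathcal C(d)^2+n\mu/\rho(d)$.*

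*Proof.* Suppose $X\ne0$. Replace $A_i$ by $A_i-b_iX/\|X\|^2$ and $C$ by $C-\theta X/\|X\|^2$, where $\theta>\max\{0,C\bullet X\}$. Then $X$ certifies dual infeasibility, so $\rho(d)\|X\|\le\max\{\|b\|,C\bullet X\}$. Symmetrically, $\rho(d)\|y\|\le\max\{\|C\|,-b^Ty\}$.

The numbers $C\bullet X$ and $-b^Ty$ have sum $n\mu$. If both are positive, the result follows. Otherwise one of the two norms is at most $\mathcal C(d)$, and then both numbers are at most $\|d\|\mathcal C(d)+n\mu$. ∎

PROPOSITION 2.2. *Suppose that $D(d)$ contains an upper and a lower bound on each $y_i$, as blocks of order one with coefficients $\pm1$. If $C-A^T\hat y\succeq I$, then $d\in\mathcal F$ and $\rho(d)\ge\min\{1/(1+\|\hat y\|),\,1/\sqrt m\}$.*

*Proof.* After any smaller perturbation, $\hat y$ is still strictly feasible. A nonzero recession direction $w$ would satisfy $|w_i|<\|w\|/\sqrt m$ for all $i$, which is impossible. The perturbed dual is thus strictly feasible and bounded, so the perturbed primal is feasible. ∎

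**2.3. Perturbed families.** Let $k\ge1$ and $Q:=[-1,1]^k$, and let $d(u)=(A(u),b(u),C(u))$ be affine in $u$. We assume throughout that, for some $\mathcal C\ge1$,

$$d(u)\in\mathcal F,\qquad\|d(u)\|\le1,\qquad\rho(d(u))\ge1/\mathcal C\qquad\text{for all }u\in Q.\tag{4}$$

For $g\in\mathcal E$, let $d_g(u)$ be obtained by adding $g$ to $(b(u),C(u))$. The *solution graph* is

$$\mathcal G(g):=\{(u,\zeta): u\in Q,\ \zeta\text{ solves (3) for }d_g(u)\text{ with }\mu=0\}.$$

If $\|g\|\le1/(2\mathcal C)$ and $0\le\mu\le1/n$, Proposition 2.1 shows that all solutions of (3) for $d_g(u)$ satisfy

$$\|F(\zeta)\|,\ \|S\|\le R:=16\,\mathcal C^2.\tag{5}$$

## 3. Statement of main results.

Assume (4), and let $0<\sigma\le1/(4\mathcal C)$ and $0<\eta<1$. Let $g$ be uniformly distributed in the ball of radius $\sigma$ about the origin of $\mathcal E$. Our bounds involve the measure

$$\mathcal M:=\frac{kp\,\mathcal C}{\sigma\eta}.$$

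The letter $c$ denotes an absolute constant, and $c_k$ a constant depending only on $k$.

A *model of size $s$ for $g$* consists of the following maps on a polydisc $\{x\in\mathbb C^{s'}:\max_i|x_i|<4\}$ with $s'\le s$, all of them real at real points:

- a holomorphic map $\varphi(x)=(u(x),\zeta(x))$ with $\|\varphi(x)-\varphi(0)\|\le1$;
- a holomorphic map $h(x)$ with $\|h(x)\|\le1$, taking values in the complexification of a subspace of $\mathcal E$ of dimension at most $s$;
- affine maps $\Xi(x)$ and $\Theta(x)$ into symmetric matrices of order at most $s$.

We require that $\varphi(x)\in\mathcal G(g+h(x))$ for every real $x$ in the polydisc such that

$$u(x)\in Q,\qquad\Xi(x)\succeq0,\qquad\Theta(x)\succeq0,\qquad\Xi(x)\Theta(x)=0.\tag{6}$$

The *solution set* of the model is

$$\{\varphi(x): x\in[-1,1]^{s'},\ h(x)=0,\ x\text{ satisfies (6)}\}\subseteq\mathcal G(g).$$

The bounds on the complex polydisc are essential. They imply that $\varphi$ and $h$ are approximated on $[-1,1]^{s'}$ within $\epsilon$ by polynomials of degree $O(\log(1/\epsilon))$, with an absolute constant.

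THEOREM 3.1. *With probability at least $1-\eta$, the graph $\mathcal G(g)$ is the union of the solution sets of at most $\mathcal M^{ck}$ models of size $ck$.*

Partition $\mathcal G(g)$ according to the ranks of all the blocks of $X$ and $S$. Call the connected components of the parts *pieces*, and let $\mathcal N(g)$ be their number.

THEOREM 3.2. *With probability at least $1-\eta$, we have $\mathcal N(g)\le c_k\mathcal M^{ck}$.*

The same bound therefore applies to the number of rank patterns that occur, and to the number of components of the set of parameters at which a given pattern occurs.

The exponent must grow linearly with $k$. To see this, maximize $\sum y_{ij}$ subject to $-5\le y_{ij}\le0$ and $y_{ij}\le u_i-j/N$, where $1\le i\le k$ and $0\le j<N$. After normalization, $\mathcal C$ is polynomial in $p=4kN$ by Proposition 2.2. At least $N^k$ active sets occur under any sufficiently small inverse-polynomial perturbation.

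For algorithms, we count arithmetic operations and comparisons on real numbers. We allow symmetric eigendecompositions at cubic cost.

THEOREM 3.3. *There is an algorithm that, with probability at least $1-\eta$, has the following property. Let $0<\epsilon\le1$, and let $f(u,\zeta)$ be any quadratic polynomial with coefficients in $[-2,2]$, possibly depending on $g$. Given $d_g(\cdot)$, $\mathcal C$, $\sigma$, $\eta$, $f$, and $\epsilon$, the algorithm uses at most*

$$\big(\mathcal M\log_2(2/\epsilon)\big)^{ck}\tag{7}$$

*operations and returns a point $(u,\zeta)$ such that*

$$(u,\zeta)\in\mathcal G(g')\ \text{ for some }g'\text{ with }\|g'-g\|\le\epsilon,\qquad f(u,\zeta)\le\min_{\mathcal G(g)}f+\epsilon.$$

Minimizing $f$ over $\mathcal G(g)$ is an optimistic bilevel semidefinite program with $k$ leader variables. The theorem solves it with backward error $\epsilon$ in the lower level. For the optimal value function no backward error is needed.

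COROLLARY 3.1. *With probability at least $1-\eta$, a point $u\in Q$ with $z(d_g(u))\le\min_Q z(d_g(\cdot))+\epsilon$ can be computed within a bound of the form (7). The same holds for maximization.*

For example, consider minimizing the largest eigenvalue of a biaffine matrix $M(u,x)$, with $\|M(u,x)\|\le1$, over $u\in Q$ and $x\in[-1,1]^N$. Write this in the form $D(d(u))$, with the constraints $M(u,x)\preceq tI$ and $|t|\le3$. By Proposition 2.2, (4) holds after normalization with $\mathcal C$ polynomial in $p$. Thus Corollary 3.1 applies to the perturbed problem, for any $N$, with no further assumption on conditioning.

THEOREM 3.4. *For rational families satisfying (4), it is NP-hard to approximate $\max_Q z(d(\cdot))$ to a number of bits specified in unary. This remains true for LP with $k=1$ and with $\mathcal C$ bounded by a polynomial in $p$.*

The absolute constants in our proofs are large, and the algorithm is not meant as a practical method. We prove Theorem 3.1 in section 4 and the other results in section 5.

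## 4. Proof of the reduction to small models.

Let $\delta:=1/\lceil\mathcal M^{c_0}\rceil$, where $c_0$ is a large absolute constant. We write $a\lesssim b$ if $a\le\mathcal M^{c'}b$ for an absolute constant $c'$ independent of $c_0$. Only finitely many such estimates occur, so we may choose $c_0$ so that each of them implies $a\le\delta^{-1/2}b$.

For $\mu>0$, call a triple *$\mu$-central* if $X\succ0$ and $XS=\mu I$. These triples are parametrized by $(y,Z)\in\mathcal E$, where

$$Z=X-S,\qquad X=\tfrac12\big(Z+(Z^2+4\mu I)^{1/2}\big).$$

Let $\mathcal L_M(H):=MH+HM$. Differentiating $XS+SX=2\mu I$ shows that the derivative of $X$ with respect to $Z$ is $\omega:=\mathcal L_{X+S}^{-1}\mathcal L_X$.

Diagonalize $X$ and $S$ blockwise, with eigenvalues $x_i$ and $s_i$. Let $E_{ij}$, for $i\le j$ in the same block, be the corresponding orthonormal basis of $\mathcal S$. Then $\omega$ multiplies $E_{ij}$ by

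$$\omega_{ij}=\frac{x_i+x_j}{x_i+x_j+s_i+s_j}=\frac{x_i}{x_i+s_j}\in(0,1).\tag{8}$$

The derivatives of $\Phi$ and $F$ with respect to $(y,Z)$ are

$$J(w,H)=(A\omega H,\ A^Tw-(1-\omega)H),\qquad F'(w,H)=(w,-\omega H).$$

They satisfy $\langle Jv,F'v\rangle\ge0$ and $\|F'\|\le1$. The operator $J$ is nonsingular when $A$ is onto.

Define the *degeneracy* $\mathrm{dg}_\delta(\zeta):=t+\ell$ as follows. The number $t$ counts the basis elements $E_{ij}$ with both $x_i+s_i\le\delta$ and $x_j+s_j\le\delta$. The number $\ell$ counts the singular values of $J$ that are at most $\delta$.

PROPOSITION 4.1. *Fix $u\in Q$, $0<\mu\le1/n$, $0\le\gamma\le\delta$, and $\xi\in\mathcal E$ with $\|\xi\|\le pR$. With $A=A(u)$, the equation*

$$\Phi(\zeta)+\gamma(F(\zeta)-\xi)=(b(u),C(u))+g\tag{9}$$

*has a unique $\mu$-central solution. It satisfies (5), and for every $j\ge0$,*

$$\Pr[\mathrm{dg}_{2\delta}(\zeta)\ge j]\le3\delta^{j/2}.$$

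*Proof.* For $\gamma=0$, the solution is the central solution $\zeta_c$ of $d_g(u)$. For $\gamma>0$, put $(b',C'):=(b(u),C(u))+g+\gamma\xi$. With $y=(b'-AX)/\gamma$, equation (9) is the optimality condition of the strongly convex problem

$$\min_{X\succ0}\ C'\bullet X-\mu\ln\det X+\frac\gamma2\|X\|^2+\frac1{2\gamma}\|AX-b'\|^2.$$

This gives existence and uniqueness. By (1) and (2), $\langle\xi-F(\zeta),F(\zeta)-F(\zeta_c)\rangle\ge0$. Hence

$$\|\xi-F(\zeta)\|\le\|\xi-F(\zeta_c)\|\le(p+1)R.$$

So $\zeta$ is the central solution for the perturbation $g+\gamma(\xi-F(\zeta))$, whose norm is at most $1/(2\mathcal C)$. Therefore (5) holds.

Let $\Psi:=\Phi+\gamma F$ and $J_\gamma:=J+\gamma F'$. For $0<\gamma\le1$ and $v=(w,H)$, the inequality $\langle J_\gamma v,F'v\rangle\ge\gamma\|F'v\|^2$ gives $\|F'v\|\le\|J_\gamma v\|/\gamma$. Also, $\|(1-\omega)H\|\le\|J_\gamma v\|+2\|F'v\|$. Together these yield

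$$\|J_\gamma v\|\ge\gamma\|v\|/4.\tag{10}$$

In all cases, then, $\Psi$ is a diffeomorphism from the set $\mathcal O$ of solutions of (9) with $\|g\|<\sigma$ onto a ball of radius $\sigma$.

We compare $\Psi$ with a nearby map. Set

$$\gamma_1:=\frac{\sigma}{2pR},\qquad\hat\gamma:=\gamma+\gamma_1,\qquad\kappa:=\frac{\sigma}{6p\sqrt n},\qquad\psi(x):=\frac{\kappa x}{x+\delta}.$$

With $\hat X:=X+\psi(X)$ and $\hat S:=S+\psi(S)$, define

$$\hat\Psi(\zeta):=(A\hat X+\hat\gamma y,\ A^Ty+\hat S-\hat\gamma\hat X).$$

Here $\hat X$ is a strictly increasing function of $Z$, and $\hat S$ is a decreasing one. By (1) and (2), two points with the same image under $\hat\Psi$ have the same $(y,\hat X)$. Thus $\hat\Psi$ is injective.

On $\mathcal O$ we have $\|\hat\Psi-\Psi\|\le3\kappa\sqrt n+\gamma_1R\le\sigma/p$. So $\hat\Psi(\mathcal O)$ lies in a ball of radius $\sigma(1+1/p)$, and a change of variables gives

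$$\mathbb E\,\frac{|\det D\hat\Psi|}{|\det J_\gamma|}=\frac{\mathrm{vol}\,\hat\Psi(\mathcal O)}{\mathrm{vol}\,\Psi(\mathcal O)}\le(1+1/p)^p<3.\tag{11}$$

It remains to bound the ratio from below. Write $\mathrm{dg}_{2\delta}(\zeta)=t+\ell$. For operators $\alpha,\beta$ that are diagonal in the basis $E_{ij}$, consider

$$(w,H)\mapsto(A\alpha H+\hat\gamma w,\ A^Tw-\beta H-\hat\gamma\alpha H).\tag{12}$$

Its determinant is a linear form in each pair $(\alpha_{ij},\beta_{ij})$. The map is nonsingular whenever all pairs are nonnegative and nonzero. Indeed, if the image of $(w,H)$ vanishes, its inner product with $(w,-\alpha H)$ gives $w=0$ and $\alpha H=0$, and then $\beta H=0$.

This set of pairs is connected, and it includes every choice in which each pair is $(1,0)$ or $(0,1)$. Hence all coefficients of the determinant have the same sign. Its absolute value is therefore nondecreasing in each $\alpha_{ij}$ and $\beta_{ij}$.

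The choice $(\alpha,\beta)=(\omega,1-\omega)$ in (12) gives $J_{\hat\gamma}$. The derivative $D\hat\Psi$ is obtained by multiplying $\alpha_{ij}$ and $\beta_{ij}$, respectively, by

$$1+\frac{\kappa\delta}{(x_i+\delta)(x_j+\delta)}\qquad\text{and}\qquad1+\frac{\kappa\delta}{(s_i+\delta)(s_j+\delta)}.$$

For $t$ of the pairs, both factors exceed $\kappa/(9\delta)$. Consequently

$$|\det D\hat\Psi|\ge\Big(\frac{\kappa}{9\delta}\Big)^t|\det J_{\hat\gamma}|.$$

Next, $\langle J_\gamma v,F'v\rangle\ge0$ implies $\|J_{\hat\gamma}v\|\ge\|J_\gamma v\|$. So all singular values of $J_{\hat\gamma}J_\gamma^{-1}$ are at least one. On a subspace of dimension $\ell$ we have $\|J_\gamma v\|\le3\delta\|v\|$. By (10), at least $\ell$ of those singular values are at least $\gamma_1/(12\delta)$.

The ratio in (11) is therefore at least $\delta^{-(t+\ell)/2}$, and Markov's inequality completes the proof. ∎

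The next proposition passes from the derivative at one central solution to the solutions of all nearby instances.

PROPOSITION 4.2. *Let $A$ be onto, let $\mu\le\delta$, and let $\zeta$ be $\mu$-central with $\|F(\zeta)\|\le R$ and $\mathrm{dg}_{2\delta}(\zeta)\le l$. There is an orthogonal projection $\Pi$ on $\mathcal E$, of rank at most $l$, such that*

$$\|(I-\Pi)(F(\zeta')-F(\zeta))\|\le7n\sqrt{\mu/\delta}$$

*for every triple $\zeta'$ satisfying*

$$X',S'\succeq0,\qquad X'\bullet S'\le n\mu,\qquad\|F(\zeta')\|\le R,\qquad\|\Phi(\zeta')-\Phi(\zeta)\|\le\mu/R.$$

*Proof.* Write $\zeta'-\zeta=(\Delta X,\Delta y,\Delta S)$ and $\Phi(\zeta')-\Phi(\zeta)=(\Delta b,\Delta C)$. By (1), $|\Delta X\bullet\Delta S|\le2\mu$, and so $X'\bullet S+X\bullet S'\le4n\mu$.

Let $W(H):=XHX/\mu$. Then $W^{-1/2}X=W^{1/2}S=\sqrt\mu I$. The matrix $W^{-1/2}X'+W^{1/2}S'$ is positive semidefinite, with trace at most $4n\sqrt\mu$. Hence

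$$M:=W^{-1/2}\Delta X+W^{1/2}\Delta S\quad\text{satisfies}\quad\|M\|\le6n\sqrt\mu.$$

Let $v$ be a unit vector in the span of the left singular vectors of $J$ whose singular values exceed $2\delta$. This span has codimension at most $l$. Put

$$(w,H):=J^{-1}v,\qquad U:=\omega H,\qquad V:=-(1-\omega)H.$$

Then $v=(AU,A^Tw+V)$, $U=-WV$, and $\|(w,U)\|\le1/\delta$. Moreover,

$$\|W^{1/2}V\|^2=-U\bullet V=\langle v,(w,-U)\rangle\le1/\delta.$$

Using $A\Delta X=\Delta b$ and $A^T\Delta y=\Delta C-\Delta S$, we obtain

$$\langle v,(\Delta y,\Delta X)\rangle=w^T\Delta b+U\bullet\Delta C+W^{1/2}V\bullet M\le\mu/\delta+6n\sqrt{\mu/\delta}.$$

Changing the sign of the matrix component gives the assertion for $F$. ∎

We now choose a finite list of equations (9), independently of $g$. Set

$$\mu_1:=\delta^{41},\qquad\gamma:=\delta^{42},\qquad\mu_2:=r:=\delta^{62},\qquad l:=128k,\qquad q:=6000k.$$

Let $Q_0:=Q\cap(r\mathbb Z)^k$. Let $\mathcal T$ consist of the vectors $\xi\in\mathcal E$ with at most $l$ nonzero coordinates, each a multiple of $\delta^{20}$ of absolute value at most $\sqrt pR$. Then

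$$|Q_0|\le\delta^{-63k},\qquad|\mathcal T|\le\delta^{-21l}.$$

For $(u_0,\xi)\in Q_0\times\mathcal T$, call the $\mu_2$-central solution of (9), with $u=u_0$, an *anchor at $u_0$*. There are at most $\delta^{-2751k}$ anchors.

PROPOSITION 4.3. *With probability at least $1-6\delta$, both of the following hold.*

(i) *Every anchor $\zeta_0$ has $\mathrm{dg}_{2\delta}(\zeta_0)\le q$.*

(ii) *Whenever $\|g'-g\|\le r$ and $(u,\zeta^*)\in\mathcal G(g')$, there are $u_0\in Q_0$ with $\|u-u_0\|_\infty\le r$ and an anchor $\zeta_0$ at $u_0$ with $\|\zeta^*-\zeta_0\|\le\delta^9/2$.*

*Proof.* By Proposition 4.1, statement (i) fails with probability at most $3\delta^{3000k-2751k}\le3\delta$. Apply that proposition also to the central solutions $\zeta_c$ of $d_g(u_0)$ at $\mu_1$, for $u_0\in Q_0$. Except with probability $3\delta^{64k-63k}\le3\delta$, all of them have $\mathrm{dg}_{2\delta}(\zeta_c)\le l$. We show that this implies (ii).

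Choose $u_0$ within $r$ of $u$, and take $A=A(u_0)$. Let $\Pi$ be the projection of Proposition 4.2 at $\zeta_c$. By (5),

$$\|\Phi(\zeta^*)-\Phi(\zeta_c)\|\lesssim r.\tag{13}$$

Among the columns of $\Pi$, choose a basis of its range with maximal volume. By Cramer's rule, each column is a combination of the chosen ones with coefficients in $[-1,1]$. So some vector with at most $l$ nonzero coordinates, each of absolute value at most $\sqrt pR$, has the same image under $\Pi$ as $F(\zeta^*)$. Rounding toward zero gives $\xi\in\mathcal T$ with

$$\|\Pi(\xi-F(\zeta^*))\|\lesssim\delta^{20}.\tag{14}$$

Let $\zeta_0$ be the anchor for $(u_0,\xi)$, and put $\Delta:=F(\zeta_0)-F(\zeta^*)$. We have

$$\Phi(\zeta_0)-\Phi(\zeta_c)=\gamma(\xi-F(\zeta_0)),\tag{15}$$

and this vector has norm $\lesssim\gamma$. Thus Proposition 4.2, with $\mu=\mu_1$, applies to both $\zeta_0$ and $\zeta^*$. It gives

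$$\|(I-\Pi)\Delta\|\lesssim\delta^{20}.\tag{16}$$

By (1), $\langle\Phi(\zeta_0)-\Phi(\zeta^*),\Delta\rangle\ge-n\mu_2$. Substituting (15) yields

$$\|\Delta\|^2\le\langle\xi-F(\zeta^*),\Delta\rangle+\frac{n\mu_2+2R\,\|\Phi(\zeta^*)-\Phi(\zeta_c)\|}{\gamma}.$$

Split the inner product along $\Pi$ and $I-\Pi$, and use (13), (14), and (16). The result is $\|\Delta\|^2\lesssim\delta^{20}$. The second components of (13) and (15) then give $\|S_0-S^*\|\lesssim\delta^{10}$, which proves (ii). ∎

PROPOSITION 4.4. *Let $u_0\in Q$ and $A=A(u_0)$. Let $\zeta_0$ be a $\mu_2$-central triple with*

$$\|\zeta_0\|\le3R,\qquad\mathrm{dg}_\delta(\zeta_0)\le q,\qquad\|\Phi(\zeta_0)-(b(u_0),C(u_0))-g\|\le\delta^9.$$

*There is an orthogonal splitting $\mathcal E=\mathcal E_1\oplus\mathcal E_2$ with $\dim\mathcal E_2\le q$ and the following property. For each $w_1\in\mathcal E_1$ with $\|w_1\|\le r$, there is a model of size $k+2q$ for $g+w_1$, with $h$ taking values in $\mathcal E_2$, such that every point*

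$$(u,\zeta)\in\mathcal G(g+w_1+w_2)\quad\text{with}\quad w_2\in\mathcal E_2,\quad\|u-u_0\|_\infty\le r,\quad\|\zeta-\zeta_0\|\le\delta^9$$

*equals $\varphi(x)$ for some real $x$ with $\|x\|_\infty\le1$ that satisfies (6) and $h(x)=w_2$.*

*Proof.* Diagonalize $X_0$ and $S_0$, and write $\mathrm{dg}_\delta(\zeta_0)=t+\ell$. Let $T$ be the set of indices with $x_i+s_i\le\delta$. Divide the other indices into $B$, where $x_i>s_i$, and $N$, where $s_i>x_i$. Thus $x_i>\delta/2$ on $B$ and $s_i>\delta/2$ on $N$. Order the indices as $B,T,N$, and set

$$X=L\,\mathrm{diag}(X_B,\Xi,0)\,L^T,\qquad S=L^{-T}\mathrm{diag}(0,\Theta,S_N)\,L^{-1}.\tag{17}$$

Here $L=I+\Lambda$, and $\Lambda$ is strictly lower triangular with respect to the three classes. All matrices respect the blocks of $\mathcal S$. Since $L^{-1}=I-\Lambda+\Lambda^2$, the expressions (17) are polynomial. Suppose that $X_B,S_N\succ0$. Then $X,S$ are positive semidefinite and complementary exactly when $\Xi,\Theta$ are.

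Let $v\in\Re^{p-t}$ collect the entries of $\sqrt2\Lambda$ and the deviations of $y,X_B,S_N$ from their values in $\zeta_0$. Let $\Xi_0,\Theta_0$ be the $T$-blocks of $X_0,S_0$. Define

$$G(u,v,\Xi,\Theta):=(A(u)X-b(u),\ A(u)^Ty+S-C(u)).$$

Within complex distance one of the base point $(u_0,0,\Xi_0,\Theta_0)$, the first and second derivatives of $G$ and of (17) are $\lesssim1$. At the base point, $\|G-g\|\lesssim\delta^9$, because the eigenvalues omitted from (17) are at most $2\mu_2/\delta$.

We compare the columns of $\partial_vG$ at the base point with those of $J$.

- The columns for $y$ agree.
- For $i<j$ in different classes, the column for $\Lambda_{ji}$ is $(x_iAE_{ij},-s_jE_{ij})$. By (8), this is the corresponding column of $J$ multiplied by $x_i+s_j>\delta/2$.
- The columns for $X_B$ and $S_N$ are $(AE_{ij},0)$ and $(0,E_{ij})$. Up to sign, they differ from those of $J$ by $\lesssim\mu_2/\delta^2$.

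It follows that at most $\ell$ of the $p-t$ singular values of $\partial_vG$ are smaller than $\delta^2/4$.

Split $v=(v_1,v_2)$ along the right singular vectors, with $v_2$ corresponding to these small singular values. Let $\mathcal E_1$ be the image of the $v_1$-space under $\partial_vG$, and let $\Pi_1$ be the orthogonal projection onto it. Then $\mathcal E_2:=\mathcal E_1^\perp$ has dimension at most $t+\ell\le q$. The restriction $K$ of $\partial_vG$ to the $v_1$-space satisfies $\|K^{-1}\|\le4/\delta^2$. Put

$$x:=\delta^{-7}(u-u_0,\ v_2,\ \Xi-\Xi_0,\ \Theta-\Theta_0).\tag{18}$$

This vector has at most $k+\ell+2t\le k+2q$ coordinates. For complex $x$ with $\|x\|_\infty<4$, consider the map

$$v_1\mapsto v_1-K^{-1}\Pi_1(G-g-w_1)\tag{19}$$

on the complex ball $\|v_1\|\le\delta^4$. Its derivative has norm $\lesssim\delta^{-2}\delta^4$, and it moves the origin by $\lesssim\delta^{-2}\delta^7$. Hence it maps the ball into itself and contracts by a factor of at most $1/2$.

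The unique fixed point $v_1(x)$ is a uniform limit of polynomials with real coefficients. It is therefore holomorphic, and real at real points. Substitute it in (17) to define $\varphi(x)$, and set $h(x):=G-g-w_1$, which lies in $\mathcal E_2$. Both $\varphi(x)-\varphi(0)$ and $h(x)$ have norm $\lesssim\delta^4$, and $X_B,S_N\succ0$ at real points. We have thus constructed a model.

Finally, let $(u,\zeta)$ be as in the statement. Then $X_{BB},S_{NN}\succeq(\delta/4)I$. Take

$$\Lambda_{TB}=X_{TB}X_{BB}^{-1},\qquad\Lambda_{NB}=X_{NB}X_{BB}^{-1},\qquad\Lambda_{NT}=-S_{NN}^{-1}S_{NT}.$$

The matrices $L^{-1}XL^{-T}$ and $L^TSL$ are positive semidefinite and complementary. The first has $B$-rows $(X_{BB},0,0)$, so the second has zero $B$-rows. The second then has $N$-rows $(0,0,S_{NN})$, so the first has zero $N$-rows. Thus $\zeta$ has the form (17), and (6) holds.

Since $\|\Lambda\|\lesssim\delta^8$, all coordinates of this representation differ from the base point by $\lesssim\delta^8$. In particular, $\|x\|_\infty\le1$ and $\|v_1\|\le\delta^4$. Because $G=g+w_1+w_2$, the vector $v_1$ is the fixed point of (19), and $h(x)=w_2$. ∎

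*Proof of Theorem 3.1.* The event of Proposition 4.3 has probability at least $1-6\delta\ge1-\eta$. On this event, apply Proposition 4.4 at every anchor, with $w_1=w_2=0$. The solution sets of the resulting models lie in $\mathcal G(g)$, and they cover it by Proposition 4.3(ii). ∎

## 5. Proof of the complexity bounds.

A bound on a holomorphic function does not limit the number of components of its zero set. It does limit the average number over all level sets. The following proposition is a version of an argument of Yomdin [26].

PROPOSITION 5.1. *Let $h$ be a holomorphic map from $\{x\in\mathbb C^a:\|x\|_\infty<2\}$ to $\mathbb C^j$, real at real points, with $\|h\|\le1$. For $w\in\Re^j$, let $N(w)$ be the sum, over the relatively open faces $\Gamma$ of $[-1,1]^a$, of the number of components of $\Gamma\cap h^{-1}(w)$. Then $\int N(w)\,dw$ is bounded by a constant depending only on $a$ and $j$.*

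*Proof.* The case $j=0$ is trivial. Constants in this proof depend only on $a$ and $j$.

We use Yomdin's quantitative Sard theorem [25] in the following form. Let a $C^s$ map from a unit cube of dimension at most $a$ to $\Re^j$ have bounded derivatives up to order $s$. For $0<\theta\le1$, its values at points where the derivative has rank less than $j$ can be covered by $O(\theta^{-(j-1)-a/s})$ balls of radius $\theta$. The constant depends only on $a$, $j$, $s$, and the bound on the derivatives.

Let $\Sigma$ be the union of the critical values of the restrictions of $h$ to the faces. Cauchy's estimates and the choice $s=2a$ give

$$\mathrm{vol}\{w:\mathrm{dist}(w,\Sigma)<\theta\}=O(\sqrt\theta).\tag{20}$$

Suppose that the open ball $U$ of radius $\theta$ about $w$ misses $\Sigma$. Over $U$, the restriction of $h$ to the cube is proper and is a submersion on each open face. By Thom's first isotopy lemma [12], it is a trivial fibration that preserves the faces. Distinct components of $\Gamma\cap h^{-1}(w)$ therefore lie in distinct components of $\Gamma\cap h^{-1}(U)$.

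A Taylor polynomial $P$ of degree $O(\log(2/\theta))$ approximates $h$ on the cube within $\theta/3$. Thus

$$\Gamma\cap h^{-1}(w)\ \subseteq\ \Gamma\cap\{\|P-w\|\le\theta/3\}\ \subseteq\ \Gamma\cap h^{-1}(U),$$

and the first set has no more components than the second. The second is defined by boundedly many polynomial conditions in $a$ variables. By the Oleinik–Petrovskii–Thom–Milnor bound [4], its number of components is polynomial in their degree.

Hence $N(w)$ is at most a polynomial in $\log(2/\theta)$ whenever $\mathrm{dist}(w,\Sigma)\ge\theta$. Also, $N(w)=0$ for $\|w\|>1$. Summing over dyadic values of $\theta$ and using (20) proves the result. ∎

*Proof of Theorem 3.2.* Fix $g$ in the event of Proposition 4.3. Let $w$ be uniform in the ball of radius $r$ in $\mathcal E$. We first show that

$$\mathbb E_w\,\mathcal N(g+w)\le N_0:=c_k\delta^{-ck}.\tag{21}$$

Fix an anchor, write $w=w_1+w_2$ as in Proposition 4.4, and use the model for $g+w_1$. Every complementary pair in its domain has the form

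$$\Xi=e^{\Omega}\,\mathrm{diag}(\lambda_+)\,e^{-\Omega},\qquad\Theta=e^{\Omega}\,\mathrm{diag}(\lambda_-)\,e^{-\Omega}.\tag{22}$$

Here $\Omega$ is block-diagonal and skew-symmetric, with entries in $[-4,4]$, and $\lambda_\pm$ are the positive and negative parts of a vector $\lambda\in[-1,1]^{|T|}$. There are $t\le q$ parameters in (22).

Subdivide their range by the grid $(\delta^8\mathbb Z)^t$ into at most $(8\delta^{-8})^q$ cubes. On each cube, (22) is the restriction of an entire map. On each open face of the cube, the ranks of the blocks of $\Xi$ and $\Theta$ are constant. By (17), so are those of $X$ and $S$.

Keep the cubes whose images meet the range $\|x\|_\infty\le1$ of (18). Form the product of each with the box of values of $(u,v_2)$ allowed by $\|x\|_\infty\le1$ and $u\in Q$. The doubled complex polydisc about such a product maps into $\|x\|_\infty<4$, since (22) varies there by $\lesssim\delta^8$. After rescaling, Proposition 5.1 applies to $h$ on each product.

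Each component counted by $N(w_2)$ maps onto a connected subset of $\mathcal G(g+w)$ with constant ranks. By Propositions 4.3 and 4.4, these subsets cover $\mathcal G(g+w)$ as the anchor and the cube vary. So $\mathcal N(g+w)$ is at most the sum of the numbers $N(w_2)$.

Let $j=\dim\mathcal E_2$, and let $V_i$ be the volume of the ball of radius $r$ in $\Re^i$. Integrating first over $w_2$ and then over $w_1$ shows that each term has expectation at most

$$c_kV_{p-j}/V_p\le c_k(p/r)^q.$$

Summing over anchors and cubes proves (21).

Now let $g$ be random too. By Markov's inequality,

$$\Pr[\mathcal N(g+w)>2N_0/\eta]\le6\delta+\eta/2.$$

The laws of $g+w$ and $g$ differ in total variation by at most $1-(1-r/\sigma)^p\le pr/\sigma\le\delta$. Since $7\delta\le\eta/2$, the theorem follows. ∎

*Proof of Theorem 3.3.* Assume the event of Proposition 4.3, which does not depend on $f$ or $\epsilon$. The algorithm has three stages.

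*Stage 1: the anchors.* For each $(u_0,\xi)\in Q_0\times\mathcal T$, define $(b',C')$ as in the proof of Proposition 4.1. Alternate the step

$$(y,X)\mapsto(y,X)-\gamma\,(\gamma y+AX-b',\ \gamma X-A^Ty+C')$$

with the proximal map of $-\gamma\mu_2\ln\det X$, which needs one eigendecomposition. The first map has Lipschitz constant at most $(1-\gamma^2+\gamma^4)^{1/2}$. The second is nonexpansive, and the fixed point of their composition is the anchor.

At the anchor, $X\succeq(\mu_2/R)I$. Hence $O(\gamma^{-2}\log(1/\delta))$ iterations, followed by setting $S=\mu_2X^{-1}$, produce a $\mu_2$-central triple $\tilde\zeta$ within $\delta^{40}$ of the anchor $\zeta$. We have

$$\tilde\omega-\omega=\mathcal L_{\tilde X+\tilde S}^{-1}\big(\mathcal L_{\tilde X-X}-\mathcal L_{\tilde X+\tilde S-X-S}\,\omega\big),\qquad\tilde X+\tilde S\succeq2\sqrt{\mu_2}\,I.$$

The two operators $J$ therefore differ by $\lesssim\delta^9$, and $\mathrm{dg}_\delta(\tilde\zeta)\le\mathrm{dg}_{2\delta}(\zeta)\le q$. Proposition 4.4 applies to the computed triples, with $w_1=0$. By Proposition 4.3(ii), their models still cover $\mathcal G(g)$.

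*Stage 2: polynomial approximation.* Put $\tau:=\delta^2\epsilon$ and $D:=\lceil\log_2(1/\tau)\rceil$. For each model, perform $D$ iterations of (19), starting from zero, on power series in $x$ truncated after total degree $D$. There are $O(k)$ variables, so this costs $p^{O(1)}D^{O(k)}$ operations.

Since (19) is polynomial, the result $\tilde v_1$ is the Taylor polynomial of the exact $D$th iterate. That iterate is bounded by $\delta^4$ on the polydisc, and it lies within $2^{-D}\delta^4$ of $v_1$. By Cauchy's estimate, its homogeneous part of degree $i$ is bounded by $\delta^4(\|x\|_\infty/4)^i$. Thus $\|\tilde v_1-v_1\|\le\tau$ for $\|x\|_\infty\le1$, and $\|\tilde v_1\|\le4\delta^4$ for complex $x$ with $\|x\|_\infty\le3$.

Substituting $\tilde v_1$ in (17) gives polynomial maps $\tilde\varphi$ and $\tilde h:=G-g$, of degree $O(D)$. They differ from $\varphi$ and $h$ by $\lesssim\tau$ on the unit cube. On $\|x\|_\infty\le2$ their Lipschitz constants are $\lesssim1$. Moreover, $\tilde\varphi(x)\in\mathcal G(g+\tilde h(x))$ holds exactly at the real points of that set that satisfy (6).

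*Stage 3: optimization.* For each model, consider

$$\min\{f(\tilde\varphi(x)):\ \|x\|_\infty\le1,\ \ \|\tilde h(x)\|^2\le(\delta\epsilon)^2,\ \ x\text{ satisfies (6)}\}.\tag{23}$$

Semidefiniteness can be expressed by the signs of the coefficients of the characteristic polynomial. So (23) has $O(k)$ variables and $O(k^2)$ constraints, of degree $O(D+k)$.

By [20], the solvability of $s$ polynomial conditions of degree at most $D'\ge2$ in $a$ real variables can be decided with $(sD')^{O(a)}$ operations. Discard the infeasible problems (23). For each of the others, use bisection on the objective value and then on the coordinates. This finds a point within $\tau$ of a feasible point that is optimal to within $\tau$.

Project its $u$-component onto $Q$, and replace $(\Xi,\Theta)$ by the positive and negative parts of $\Xi-\Theta$. This correction is Lipschitz and fixes the points satisfying (6). It therefore enforces (6) while moving $x$ by $\lesssim\tau$. Return the best of the resulting points $\tilde\varphi(x)$.

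A minimizer of $f$ on $\mathcal G(g)$ equals $\varphi(x^*)$ in some model, and $x^*$ is feasible for (23). The returned value thus exceeds the minimum by $\lesssim\tau$, and the returned point has $\|\tilde h(x)\|\lesssim\delta\epsilon$. Both errors are at most $\epsilon$. The total cost is $\delta^{-O(k)}(kD)^{O(k)}$, which is of the form (7). ∎

*Proof of Corollary 3.1.* Let $\|g\|,\|g'\|\le1/(2\mathcal C)$ and $g-g'=(\Delta b,\Delta C)$. Let $y$ be dual optimal for $d_g(u)$, and let $X'$ be primal optimal for $d_{g'}(u)$. Comparing the Lagrangians, as in [18, Theorem 3.4], gives

$$z(d_g(u))-z(d_{g'}(u))\le\Delta b^Ty+\Delta C\bullet X'\le2R\|g-g'\|.$$

The same bound holds with $g$ and $g'$ exchanged.

Let $C_g(u)$ be the cost matrix of $d_g(u)$. Apply Theorem 3.3 with $f=C_g(u)\bullet X$ and accuracy $\epsilon':=\epsilon/(4R)$. On $\mathcal G(g)$, this function equals $z(d_g(u))$. At the returned point, it differs from $z(d_g(u))$ by at most $3R\epsilon'$. The result follows. For maximization, use $-f$. ∎

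*Proof of Theorem 3.4.* By [19], after bounding and rescaling the variables, it is NP-hard to compute

$$v^*:=\max\{x_1^2-a^Tx:\ Hx\le\beta\}$$

over a nonempty rational polytope contained in $[-1,1]^N$. The maximum is attained at a vertex, so polynomially many bits determine it. Scale the rows so that $\|H_i\|_1+|\beta_i|\le1$. For $u\in[-1,1]$, let $D(d(u))$ be

$$\max\ \lambda(2ux_1-ut-a^Tx)-s\quad\text{subject to}\quad Hx\le\beta+s\mathbf 1,\quad|t-u|\le s,\quad s\ge0,$$

with all variables $(x,t,s)$ restricted to $[-3,3]$. The data are affine in $u$.

By Hoffman's error bound, there is a sufficiently small $\lambda>0$, of polynomial bit length, for which the optimum has $s=0$ for every $u$. Since $\max_{|u|\le1}(2ux_1-u^2)=x_1^2$, we obtain $\max_uz(d(u))=\lambda v^*$.

The point $(x,t,s)=(0,0,2)$ satisfies every constraint with slack at least one. By Proposition 2.2, $\rho(d(u))\ge\min\{1/3,1/\sqrt m\}$. Taking also $\lambda(1+\|a\|)\le1$ makes $\|d(u)\|$ polynomially bounded in $p$. Dividing the data by this bound gives (4) with $\mathcal C$ polynomial in $p$. ∎
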